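# Multi-Label Learning with One Score per Label: A Characterization of Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard multi-label learner minimizes a convex surrogate of one score per label and predicts the signs of the scores. We determine the target losses for which this can be Bayes-consistent. Our only assumption is implied by two basic properties: correcting a label never increases the loss, and only a perfect prediction minimizes it.

A consistent convex surrogate then exists if and only if the loss is the expected cost of a random walk on the labels, steered by the prediction. For every such loss, we construct a smooth convex surrogate with a linear $\mathcal H$-consistency bound. For every other loss, no continuous surrogate with connected sublevel sets is consistent, whatever the number of auxiliary scores.

As a consequence, we classify the losses based on the confusion matrix and identify when a surrogate must couple the labels. For the $F_\beta$, Jaccard and subset 0/1 losses, every convex surrogate with sign decoding leaves a worst-case excess error of at least $1/2-o(1)$. This is tight for the last two.

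## 1 Introduction

Multi-label models in tagging and segmentation usually output a real score for each of $l$ labels, and report the labels whose scores exceed a threshold. They are often evaluated with losses that couple the labels, such as the $F$-measure or the Jaccard distance.

Gao and Zhou (2011) proved that binary relevance, which trains each score separately, is Bayes-consistent for the Hamming loss. It is not consistent for several other common losses (Dembczyński et al., 2012). The Lovász hinge (Yu and Blaschko, 2020) couples the scores. However, Finocchiaro et al. (2022) showed that, for a submodular function of the error set, it is consistent only when that function is modular. Mao et al. (2024) proposed a multi-label logistic loss and stated that it is consistent for every multi-label loss. That statement is incorrect (Section 3), so their question remains. Which losses admit a consistent convex surrogate of this form, and can one construction serve all of them?

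A separate line of work allows an arbitrary decoder and counts the scores needed (Ramaswamy and Agarwal, 2016). This number is $\Theta(l^2)$ for $F_1$ (Zhang et al., 2020; Zhang, 2026a). It is exponential for the Jaccard loss, although polynomially many scores achieve any fixed tolerance (Zhang, 2026b). These results do not determine what sign decoding can achieve. Do auxiliary scores help, and how large is the unavoidable error?

The closest earlier work concerns ranking by sorting. Calauzènes et al. (2012) used the connectedness of surrogate minimizers to rule out convex surrogates, and our Lemma 12 adapts that idea. Calauzènes and Usunier (2020) then showed that whenever a convex surrogate is consistent for ranking, a regression of each score is also consistent. Does multi-label learning collapse in the same way, or can coupling the labels be necessary?

**Contributions.** Section 4 introduces *walk losses* and gives a single smooth convex surrogate construction for all of them. Section 5 proves the converse: under the assumption above, no other loss has a consistent convex surrogate. No symmetry is assumed. In contrast with ranking, coupling is necessary for every such walk loss that is not affine in the prediction. Section 6 quantifies the failure for common losses, and Section 7 treats gradient computation.

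## 2 Preliminaries

**Multi-label learning.** Let $\mathcal Y=\{-1,+1\}^l$, and let $L(t,y)$ be the loss of predicting $t$ when the truth is $y$. We identify $t$ with its set of positive labels, whose size is $|t|$. We write $t^i$ for $t$ with label $i$ flipped, and call $t$ and $t^i$ *neighbors*. A *subcube* is obtained by fixing some labels, and a *square* is a subcube with two free labels.

For a measure $p$ on $\mathcal Y$, define
$$L(t,p)=\sum_y p(y)L(t,y),\qquad O(p)=\operatorname*{argmin}_t L(t,p),\qquad \operatorname{reg}(t,p)=L(t,p)-\min_{t'}L(t',p).$$

**Definition 1.** A loss is *faithful* if $O(p)\subseteq\sigma$ whenever the support of the distribution $p$ is a subcube $\sigma$.

In particular, $O(\delta_y)=\{y\}$. Suppose that correcting a label never increases the loss and that $L(y,y)<L(t,y)$ for $t\ne y$. Then $L$ is faithful. Indeed, the projection $t'$ of any $t\notin\sigma$ onto $\sigma$ is at least as good as $t$ for all $y\in\sigma$, and strictly better for $y=t'$.

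This covers the Hamming and subset 0/1 losses. It also covers
$$L=1-\frac{\mathrm{TP}}{\mathrm{TP}+\alpha\,\mathrm{FP}+\gamma\,\mathrm{FN}},\qquad \alpha,\gamma>0,\tag{1}$$
with $0/0=1$, where TP, FP and FN count true positives, false positives and false negatives. The Jaccard loss has $\alpha=\gamma=1$. The $F_\beta$ loss has $\alpha=1-\gamma=1/(1+\beta^2)$.

**Surrogates and consistency.** A *surrogate* is a continuous function $\psi\colon\mathbb R^{l+d}\times\mathcal Y\to\mathbb R$ that is bounded below. The prediction $\operatorname{sign}(u)$ consists of the signs of the first $l$ scores, with $\operatorname{sign}(0)=+1$. The remaining $d$ scores are *auxiliary*. After a linear change of variables, a learned threshold is one auxiliary score.

We call $\psi$ *unimodal* if $\{u:\psi(u,p)<r\}$ is connected or empty for every distribution $p$ and every $r$. Convex surrogates are unimodal.

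Write $\mathcal R_L(h)$ and $\mathcal R_\psi(h)$ for the expected losses of a scoring function $h$. Write $\mathcal E_L(h)$ and $\mathcal E_\psi(h)$ for their excess over the infima among measurable functions.

**Definition 2.** A surrogate is *Bayes-consistent* if, for every distribution, $\mathcal E_\psi(h_n)\to0$ implies $\mathcal E_L(h_n)\to0$.

An *$\mathcal H$-consistency bound* (Awasthi et al., 2022) is an inequality
$$\mathcal R_L(h)-\mathcal R_L^*(\mathcal H)+\mathcal M_L(\mathcal H)\le\Gamma\big(\mathcal R_\psi(h)-\mathcal R_\psi^*(\mathcal H)+\mathcal M_\psi(\mathcal H)\big)\tag{2}$$
valid for all distributions and all $h\in\mathcal H$. Here $\mathcal R^*(\mathcal H)$ is the best-in-class error. The minimizability gap $\mathcal M(\mathcal H)$ is $\mathcal R^*(\mathcal H)$ minus the expected pointwise infimum of the conditional error.

A class $\mathcal F$ is *complete* if $\{f(x):f\in\mathcal F\}=\mathbb R$ for every $x$. For $\mathcal H=\mathcal F^l$ with $\mathcal F$ complete, the left side of (2) and the argument of $\Gamma$ are the expected conditional regrets. A linear bound therefore only needs to be checked for each conditional distribution $p$.

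## 3 Existing surrogates

Binary relevance minimizes $\sum_i\Phi(y_iu_i)$ for a margin loss $\Phi$. More generally, we call a surrogate *separable* if it equals $\sum_i\phi_i(u_i,y)$ with each $\phi_i(\cdot,y)$ convex.

The multi-label logistic loss of Mao et al. (2024) is separable, because its softmax factorizes:
$$\sum_{t}(1-L(t,y))\log\sum_{t'}e^{\langle t'-t,u\rangle}=\sum_{i}\sum_t(1-L(t,y))\log\big(1+e^{-2t_iu_i}\big).$$
For the subset 0/1 loss, it is logistic binary relevance. Take $l=2$, $p(-,-)=0.4$ and $p(+,-)=p(+,+)=0.3$. The surrogate minimizer predicts $(+,-)$, whereas the Bayes prediction is $(-,-)$.

The proof in that paper modifies two softmax probabilities while fixing the others. With $l$ scores, the softmax is a product distribution, so this modification is generally not realizable.

## 4 Walk losses and the flow surrogate

**Definition 3.** Let $\mu$ be a distribution on $[l]$. For $s\in\{-,+\}$, let $P(j\mid i,s)\ge0$ satisfy $\sum_jP(j\mid i,s)<1$, and let $c(i,s,y)$ be real costs.

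Given a prediction $t$, a walk starts at a label drawn from $\mu$. At label $i$, it pays $c(i,t_i,y)$. It then moves to $j$ with probability $P(j\mid i,t_i)$, and stops with the remaining probability. Its expected total cost is a *walk loss*:
$$L(t,y)=\sum_i n_i(t)\,c(i,t_i,y),\qquad n(t)=\mu(I-P_t)^{-1},\qquad (P_t)_{ij}=P(j\mid i,t_i).$$

Thus a prediction is a policy in a two-action Markov decision process. The costs may depend on all of $y$, but the transitions may not. Here are three examples.

**Hamming loss.** Take $\mu$ uniform and $P=0$. Varying the costs gives every loss that is affine in $t$.

**Ratio losses.** Take $\mu$ uniform. After a label predicted as $s$, stop with probability $q_s$, and otherwise jump to a uniform label. If $q_+/q_-=1+\theta l$, then $n_i(t)=1/\big(lq_-(1+\theta|t|)\big)$. This gives every loss of the form
$$L(t,y)=\frac{\sum_i c'(i,t_i,y)}{1+\theta|t|},\qquad\theta>-1/l.\tag{3}$$
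On instances with exactly $r\geq 1$ relevant labels, the $F_\beta$ loss equals $(\mathrm{FP}+\beta^2\mathrm{FN})/(\beta^2r+|t|)$, which has this form.

**Hierarchical loss.** Let the labels form a forest respected by $y$, and decode $t$ from the top down. The H-loss of Cesa-Bianchi et al. (2006) charges a mistake at $i$ exactly when all ancestors of $i$ are positive in both $t$ and $y$. The walk starts at a random root and, from a label predicted positive, moves to a random child with probability $1/2$. The costs absorb the condition on $y$ and the probabilities of reaching each label.

We now define the surrogate. Fix a positive probability vector $\nu$. Let $\rho<1$ be the largest row sum of $P$, and fix $M>0$ with $M\ge\max|c|/(1-\rho)$. For $u\in\mathbb R^l$, let $z(u)\in\mathbb R^{2l}$ solve
$$z_{j,+}-z_{j,-}=u_j,\qquad z_{j,+}+z_{j,-}=\nu_j+\sum_{i,s}z_{i,s}P(j\mid i,s).\tag{4}$$
The solution is unique and affine in $u$ (Section 7). The *flow surrogate* is
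$$\psi_{\rm flow}(u,y)=\sum_{i,s}\Big[c(i,s,y)\,z_{i,s}(u)+\frac{6M}{\nu_i}\Big(\frac{\nu_i}4-z_{i,s}(u)\Big)_+^2\Big].$$
It is convex and has a Lipschitz gradient.

**Theorem 4.** *Let $L$ be a walk loss, and let $\mathcal H=\mathcal F^l$ with $\mathcal F$ complete. Then $\psi_{\rm flow}$ satisfies (2) with*
$$\Gamma(\epsilon)=4\kappa\epsilon,\qquad \kappa=\max_{i,t}\frac{n_i(t)}{\nu_i}.$$
*In particular, $\mathcal E_L\le4\kappa\,\mathcal E_{\psi_{\rm flow}}$, and $\psi_{\rm flow}$ is Bayes-consistent.*

The proof is in Appendix A. With $\nu$ uniform, $\kappa=1$ for the Hamming loss. For (3) with $\theta\ge0$ and $q_+=1$, we have $\kappa=1+\theta l$.

The construction draws on the linear program for decision processes (Manne, 1960) and the performance difference identity (Kakade and Langford, 2002). Smooth surrogates with linear bounds were previously obtained in other settings by Cao et al. (2025) and Mohri and Zhong (2026).

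## 5 Characterization: general multi-label losses

Our main result is that the flow surrogate covers every faithful loss for which consistency is possible.

**Theorem 5.** *For a faithful loss $L$, the following are equivalent.*

*(a) $L$ has a Bayes-consistent convex surrogate with $l$ scores.*

*(b) $L$ has a Bayes-consistent unimodal surrogate with some number of auxiliary scores.*

*(c) For every $p$, a prediction that no single flip improves is Bayes-optimal.*

*(d) For every square, the four vectors $L(t,\cdot)\in\mathbb R^{\mathcal Y}$ lie in a common affine plane.*

*(e) $L$ is a walk loss.*

*(f) $L$ has a smooth convex surrogate with $l$ scores that satisfies a linear $\mathcal H$-consistency bound for $\mathcal H=\mathcal F^l$, for every complete $\mathcal F$.*

The proof is in Appendix B. It uses the notion of a *distant tie*: a distribution with exactly two Bayes predictions, which differ in at least two labels. Unimodality excludes distant ties, and faithfulness then forces every square to be planar. An induction over subcubes shows that the loss vectors are the vertices of a combinatorial cube. Finally, the slacks of its facets are rescaled into the visit counts of a walk.

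The relation between combinatorial cubes and decision processes in the last step is known in linear complementarity (Morris and Lawrence, 1988; Klaus, 2012). We include a direct proof.

Low rank does not suffice for consistency. For $l\ge3$, let $v_t$ be generic small perturbations of $t$. The loss $-\langle v_t,y\rangle$ is faithful and has rank $l$, but it violates (d).

The next results are proved in Appendix C.

**Corollary 6.** *Let $l\ge2$, and let $L$ be a faithful function of the confusion matrix. Then (a)–(f) hold if and only if*
$$L(t,y)=L(y,y)+\frac{\alpha_{|y|}\,\mathrm{FP}+\gamma_{|y|}\,\mathrm{FN}}{1+\theta|t|}$$
*for positive numbers $\alpha_k,\gamma_k$ and a single $\theta>-1/l$. This excludes the subset 0/1 loss and all losses (1).*

**Corollary 7.** *Let $L$ be a faithful function of the error set $\{i:t_i\ne y_i\}$. Then (a)–(f) hold if and only if $L$ is a weighted Hamming loss plus a constant.*

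Thus the inconsistency of the Lovász hinge cannot be repaired by another convex surrogate with sign decoding.

**Corollary 8.** *A faithful loss has a Bayes-consistent separable surrogate if and only if it is affine in $t$.*

For example, the losses of Corollary 6 with $\theta\ne0$ have consistent convex surrogates, and every such surrogate couples the labels.

The proof of Theorem 5 uses near-minimizers at ties. For surrogates of logistic type, the exact minimizers also fail on an open set of distributions.

**Proposition 9.** *Let $L$ be faithful and not a walk loss. Let each $\psi(\cdot,y)$ be differentiable and strictly convex on $\mathbb R^l$, and suppose that the gradients $\nabla\psi(u,y)$, $y\in\mathcal Y$, span $\mathbb R^l$ at every $u$. Suppose also that $\psi(\cdot,p)$ has a minimizer $u(p)$ for every $p$ of full support. Then $\operatorname{sign}u(p)\notin O(p)$ on a nonempty open subset of the simplex.*

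## 6 Extension: approximate consistency

The *floor* of a surrogate is the supremum of $\limsup_n\mathcal E_L(h_n)$ over all distributions and all sequences with $\mathcal E_\psi(h_n)\to0$.

**Theorem 10.** *With any number of auxiliary scores, every unimodal surrogate has floor at least*

- *$1/2$ for the subset 0/1 loss, when $l\ge2$;*
- *$1/2-O_{\alpha,\gamma}(l^{-1/2})$ for the losses (1).*

*For the subset 0/1 and Jaccard losses, the Lovász hinge has floor at most $1/2$.*

The arbitrarily small Jaccard floor of Zhang (2026b) therefore requires a decoder other than the sign.

For the $F$-measure, the obstruction comes from variation in the number of relevant labels. Write $F_\beta(h)$ for the expected $F_\beta$-measure and $F_\beta^*$ for its optimum.

**Theorem 11.** *Restrict to distributions with $1\le a\le|y|\le b$.*

*(i) There is a flow surrogate $\psi$, with $\kappa=1+l/(\beta^2\sqrt{ab})$, such that*
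$$F_\beta(h)\ge\sqrt{a/b}\;F_\beta^*-4\kappa\,\mathcal E_\psi(h).$$

*(ii) If $a<b\le2a$, $4\mid b$ and $l\ge2b$, every unimodal surrogate for $F_1$ has floor at least*
$$\frac{1-a/b}{588}-\frac b{l-b}.$$

In the range of (ii), the best floor for $F_1$ is thus $\Theta(1-a/b)$ when $l$ is large. Both theorems are proved in Appendix D.

## 7 Efficient gradient computation

Let $P_+$ and $P_-$ be the transition matrices of the two constant predictions. Put $\bar P=(P_++P_-)/2$ and $D=(P_+-P_-)/2$. In row vectors, the solution of (4) is
$$z_\pm=\frac{m\pm u}2,\qquad m=(\nu+uD)(I-\bar P)^{-1}.$$
Define column vectors $r_\pm$ by $r_{i,s}=c(i,s,y)-\frac{12M}{\nu_i}(\frac{\nu_i}4-z_{i,s})_+$. The chain rule gives
$$\nabla\psi_{\rm flow}(u,y)=\tfrac12(r_+-r_-)+\tfrac12D(I-\bar P)^{-1}(r_++r_-).$$
Given the costs, this takes $O(l^2)$ operations after one matrix inversion. It takes $O(l)$ operations in the three examples of Section 4, where the matrices are zero, of rank one, or supported on a forest.

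## 8 Conclusion

Among faithful losses, convex training followed by thresholding can be consistent exactly for walk losses, and one construction covers them all. For the $F_\beta$, Jaccard and subset 0/1 losses, a distribution-free consistency guarantee requires either another decoder or a surrogate with disconnected sublevel sets.

## Appendix A. Proof of the $\mathcal H$-consistency bound (Theorem 4)

Fix $p$, and let $c_{i,s}=\sum_yp(y)c(i,s,y)$. The equation
$$v_i=\min_s\Big\{c_{i,s}+\sum_jP(j\mid i,s)v_j\Big\}$$
is the fixed-point equation of a $\rho$-contraction that preserves $[-M,M]^l$. Let $v$ be its solution, and put
$$A_{i,s}=c_{i,s}+\sum_jP(j\mid i,s)v_j-v_i\in[0,2M].$$
Choose $t^*$ with $A_{i,t_i^*}=0$ for all $i$.

Multiplying the second equation of (4) by $v_j$ and summing gives
$$\sum_{i,s} c_{i,s}z_{i,s}=\langle\nu,v\rangle+\sum_{i,s}A_{i,s}z_{i,s}.$$
The same calculation for $n(t)=\mu+n(t)P_t$ gives $L(t,p)=\langle\mu,v\rangle+\sum_in_i(t)A_{i,t_i}$. Hence $t^*$ is optimal, and
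$$\operatorname{reg}(t,p)=\sum_in_i(t)A_{i,t_i}\le\kappa\sum_i\nu_iA_{i,t_i}.\tag{5}$$

For the surrogate, we obtain
$$\psi_{\rm flow}(u,p)=\langle\nu,v\rangle+\sum_{i,s}g_{i,s}(z_{i,s}),\qquad g_{i,s}(w)=A_{i,s}w+\frac{6M}{\nu_i}\Big(\frac{\nu_i}4-w\Big)_+^2.$$
The derivative of $g_{i,s}$ is at most $-M$ for $w\le0$, and equals $A_{i,s}$ for $w\ge\nu_i/4$. Therefore $g_{i,s}$ has a minimizer in $[0,\nu_i/4]$. Writing $w^-=\max(-w,0)$, we also have
$$g_{i,s}(w)-\min g_{i,s}\ge A_{i,s}(w-\nu_i/4)_++Mw^-.\tag{6}$$
In particular, the surrogate is bounded below.

All these minima can be attained at once. Set $z_{i,-t_i^*}=\xi_i$, where $\xi_i\in[0,\nu_i/4]$ minimizes $g_{i,-t_i^*}$. The second equation of (4) determines the remaining coordinates:
$$(z_{i,t_i^*})_i=(\nu-\xi+\xi P_{-t^*})(I-P_{t^*})^{-1}\ge3\nu/4.$$
These minimize the $g_{i,t_i^*}$, because $A_{i,t_i^*}=0$. The resulting flow equals $z(u)$ for $u=z_+-z_-$. So the conditional surrogate regret $\Delta$ of any score vector is the sum of the left sides of (6).

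Now let $t=\operatorname{sign}(u)$, $z=z(u)$ and $e_j=\sum_{i,s}z_{i,s}^-P(j\mid i,s)$. Then $\sum_je_j\le\sum_{i,s}z^-_{i,s}$. Since $z_{j,t_j}\ge z_{j,-t_j}$, equation (4) gives $z_{j,t_j}\ge(\nu_j-e_j)/2$. By (6) and $A\le2M$,
$$\Delta\ge\sum_jA_{j,t_j}\Big(\frac{\nu_j}4-\frac{e_j}2\Big)+M\sum_{i,s}z_{i,s}^-\ge\frac14\sum_j\nu_jA_{j,t_j}.$$
With (5), this yields $\operatorname{reg}(t,p)\le4\kappa\Delta$. Taking expectations over the input completes the proof. ∎

## Appendix B. Proof of the characterization (Theorem 5)

### B.1 Auxiliary results

We first observe the following fact.

(∗) *If $U\subseteq\mathbb R^{l+d}$ is open and connected, then $\operatorname{sign}(U)$ is connected in the neighbor graph.*

For $u\in U$, consider the subcube $\{t:t_iu_i\ge0\text{ for all }i\}$. It lies in $\operatorname{sign}(U)$ because $U$ is open, and it contains the signs of all points near $u$. Thus the component of $\operatorname{sign}(U)$ that contains $\operatorname{sign}(u)$ is locally constant in $u$. This proves (∗).

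**Lemma 12.** *Partition $\mathcal Y$ into $Y_0,B,Y_1$ so that no element of $Y_0$ has a neighbor in $Y_1$. Let $p_0,p_1$ be distributions with the same support, let $p_\lambda=(1-\lambda)p_0+\lambda p_1$, and let $\epsilon>0$. Suppose that $\operatorname{reg}(t,p_\lambda)\ge\epsilon$ in each of these cases:*

- *$t\in B$ and $\lambda\in[0,1]$;*
- *$t\in Y_1$ and $\lambda=0$;*
- *$t\in Y_0$ and $\lambda=1$.*

*Then every unimodal surrogate has floor at least $\epsilon$.*

*Proof.* We may assume $\psi\ge0$. Put $\psi^*_\lambda=\inf_u\psi(u,p_\lambda)$, and suppose that the floor is below $\epsilon$. Consider distributions concentrated on one input. For each $\lambda$, there is then $\delta_\lambda>0$ such that every point of
$$U_\lambda=\{u:\psi(u,p_\lambda)<\psi^*_\lambda+\delta_\lambda\}$$
has target regret below $\epsilon$. By (∗), $\operatorname{sign}(U_\lambda)$ lies entirely in $Y_0$ or entirely in $Y_1$. It lies in $Y_0$ at $\lambda=0$ and in $Y_1$ at $\lambda=1$.

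Fix $\lambda$ and $\eta\in(0,1)$. For $\lambda'$ near $\lambda$, the common support gives $(1-\eta)p_\lambda\le p_{\lambda'}\le(1+\eta)p_\lambda$. A minimizing sequence $u_n$ for $p_{\lambda'}$ therefore satisfies
$$\limsup_n\psi(u_n,p_\lambda)\le\frac{1+\eta}{1-\eta}\,\psi^*_\lambda.$$
For small $\eta$, it follows that $U_\lambda$ and $U_{\lambda'}$ intersect. The choice between $Y_0$ and $Y_1$ is thus locally constant on $[0,1]$, a contradiction. ∎

**Lemma 13.** *Suppose that $O(\delta_y)=\{y\}$ for all $y$. Then each of (b) and (c) excludes distant ties.*

*Proof.* Let $O(p)=\{t,t'\}$ be a distant tie. Choose distributions $q_0,q_1$ with support $\{t,t'\}$ such that $t$ is strictly better than $t'$ under $q_0$, and strictly worse under $q_1$. Put $p_j=(1-\eta)p+\eta q_j$.

For small $\eta$, every other prediction is strictly worse than both $t$ and $t'$ along the whole segment. Lemma 12, with $Y_0=\{t\}$ and $Y_1=\{t'\}$, contradicts (b). Under $p_0$, the prediction $t'$ is not optimal and no flip improves it, which contradicts (c). ∎

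Lemma 13 does not need faithfulness. For example, it excludes every tree distance in which some tree edge joins two non-neighbors, since the uniform distribution on that edge is a distant tie.

From now on, $L$ is faithful. Let $V$ be the space of functions of $t$ spanned by $1$ and the functions $L(\cdot,y)$. Condition (d) says that $\dim V|_\sigma\le3$ for every square $\sigma$.

### B.2 Without distant ties, squares are planar

Let the square $\sigma$ have vertices $t_1,t_2,t_3,t_4$ in cyclic order. For a signed measure $q$, put
$$T(q)=\big(L(t_1,q)-L(t_3,q),\;L(t_2,q)-L(t_4,q)\big).$$
For each edge $e$ of $\sigma$, some distribution $p_e$ with support $e$ makes its two endpoints tie. Faithfulness gives $O(p_e)=e$. The four vectors $T(p_e)$ therefore lie in the four open quadrants, one in each. Consequently, every vector of $\mathbb R^2$ is a combination of them with strictly positive coefficients.

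Suppose that $q\ge0$, $T(q)=0$ and $O(q)\subseteq\sigma$. Then $L(\cdot,q)$ is constant on each diagonal of $\sigma$. The two constants are equal, since otherwise $O(q)$ would be a diagonal, giving a distant tie.

Apply this to a strictly positive combination $p_\sigma$ of the $p_e$ with $T(p_\sigma)=0$. Its support is $\sigma$, so $O(p_\sigma)=\sigma$.

Next, take any $q\ge0$ with $T(q)=0$. For large $K$, we have $O(Kp_\sigma+q)\subseteq\sigma$. Hence $L(\cdot,q)$ is constant on $\sigma$.

Finally, let $q=q_+-q_-$ be a signed measure with $T(q)=0$. Choose $r\ge0$ with $T(r)=-T(q_+)$. The previous step applies to both $q_++r$ and $q_-+r$, so $L(\cdot,q)$ is again constant on $\sigma$.

Thus an element of $V|_\sigma$ is determined, up to a constant, by its two diagonal differences. This proves (d).

### B.3 Planar squares give a cube

**Lemma 14.** *Assume (d), and let $\sigma$ be a subcube with $k$ free labels. There is a distribution $p_\sigma$ with support $\sigma$ and $O(p_\sigma)=\sigma$. If $k\ge1$, there are also functions $a_{i,s}\in V$, indexed by the free labels $i$ and signs $s$, with the following properties on $\sigma$.*

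1. *$a_{i,s}(t)>0$ if $t_i=s$, and $a_{i,s}(t)=0$ otherwise.*
2. *For each $t\in\sigma$, the functions $1$ and $a_{i,-t_i}$ form a basis of $V|_\sigma$.*
3. *Regard $V$ as affine functions on the affine hull $E$ of the points $L(t,\cdot)$, $t\in\sigma$. The inequalities $a_{i,s}\ge0$ define the convex hull of these points.*
4. *$\sum_{i,s}\omega_{i,s}a_{i,s}=1$ for some numbers $\omega_{i,s}>0$.*

*Proof.* We use induction on $k$. For $k=0$, take a point mass. For $k\ge1$, put $\tau(i,s)=\sigma\cap\{t_i=-s\}$ and $a_{i,s}=\operatorname{reg}(\cdot,p_{\tau(i,s)})$. Property 1 holds by the induction hypothesis.

Fix $t\in\sigma$. The function $a_{i,-t_i}$ vanishes at $t$ and at $t^j$ for $j\ne i$, and it is positive at $t^i$. So evaluation at $t$ and its $k$ neighbors maps the functions in property 2 to a basis of $\mathbb R^{k+1}$. It remains to show that this evaluation is injective on $V|_\sigma$.

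This is immediate for $k=1$ and follows from (d) for $k=2$. For $k>2$, let $f\in V$ vanish at $t$ and its neighbors. Any vertex at distance at least two from $t$ lies in a square whose other three vertices are closer to $t$. By the case $k=2$ and induction on the distance, $f$ vanishes on $\sigma$. This proves property 2, and $\dim E=k$.

Let $Q=\{x\in E:a_{i,s}(x)\ge0\text{ for all }i,s\}$. At $L(t,\cdot)$, exactly $k$ constraints are tight, and they are independent. This point is therefore a vertex of $Q$ with exactly $k$ edges. The edge that relaxes $a_{i,-t_i}$ ends at the vertex $L(t^i,\cdot)$.

The graph of a pointed polyhedron is connected, so these are all the vertices and edges of $Q$. No edge is unbounded, so $Q$ is bounded. This proves property 3.

Since $Q$ is bounded, Stiemke's theorem of the alternative gives a strictly positive combination of the $a_{i,s}$ that is constant on $E$. The constant is positive by property 1, which proves property 4.

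Finally, let $p_\sigma$ be proportional to $\sum\omega_{i,s}p_{\tau(i,s)}$. Its support is $\sigma$, and $L(\cdot,p_\sigma)$ is constant on $\sigma$. Faithfulness gives $O(p_\sigma)=\sigma$. ∎

Take $\sigma=\mathcal Y$. For every $f\in V$ and every $t$, property 2 gives
$$f=f(t)+\sum_i\frac{f(t^i)-f(t)}{a_{i,-t_i}(t^i)}\,a_{i,-t_i}.\tag{7}$$
If no flip of $t$ decreases $f$, then $f\ge f(t)$ everywhere. Hence (d) implies (c).

### B.4 A cube gives a walk

Fix a label $j$. The function $a_{j,+}+a_{j,-}$ is positive at every vertex of $Q$. So the system
$$a_{j,+}=a_{j,-}=0,\qquad a_{i,s}\ge0\quad(i\ne j)$$
has no solution in $E$. Farkas' lemma gives real numbers $\lambda_\pm$ and $w_{i,s}\ge0$ with
$$\lambda_+a_{j,+}+\lambda_-a_{j,-}=1+\sum_{i\ne j,\,s}w_{i,s}a_{i,s}.$$
Evaluating at a vertex with $t_j=s$ shows that $\lambda_s>0$. After rescaling each pair $a_{j,\pm}$ by its own $\lambda_\pm$, and adjusting $\omega$, we obtain
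$$a_{j,+}+a_{j,-}=1+\sum_{i,s}W_{is,j}\,a_{i,s}\qquad(j\in[l]),\qquad W\ge0.\tag{8}$$

Fix $t$, and put $(W_t)_{ij}=W_{it_i,j}$. The positive row vector $a=(a_{i,t_i}(t))_i$ satisfies $a=\mathbf 1+aW_t$. Hence $W_t$ has spectral radius below one, and $(I-W_t)^{-1}\ge I$ entrywise.

The coefficients of the $a_{i,t_i}$ in the relations (8) form the invertible matrix $I-W_t$. So these $l$ relations are independent. The $2l+1$ functions $1,a_{i,s}$ span a space of dimension $l+1$. Every linear relation among them is therefore a combination of the relations (8).

Apply this to property 4 of Lemma 14. We obtain numbers $\mu_j$ with
$$\sum_j\mu_j=1,\qquad\mu_i-\sum_jW_{is,j}\mu_j=\omega_{i,s}>0\quad\text{for all }i,s.$$
Taking $s=t_i$ and applying $(I-W_t)^{-1}$ shows that $\mu>0$.

Define $P(j\mid i,s)=W_{is,j}\mu_j/\mu_i$. Its row sums are $1-\omega_{i,s}/\mu_i<1$. By (8), the numbers $n_i(t)=\mu_ia_{i,t_i}(t)$ satisfy $n(t)=\mu+n(t)P_t$ for every $t$. They are therefore the visit counts of this walk.

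By properties 2 and 4, each $L(\cdot,y)$ is a linear combination of the $a_{i,s}$. Write its coefficients as $\mu_ic(i,s,y)$. Then $L(t,y)=\sum_in_i(t)c(i,t_i,y)$, which is (e).

### B.5 Completing the proof

Each of (b) and (c) implies (d), by Lemma 13 and Section B.2. Condition (d) implies (c) and (e), by Sections B.3 and B.4. Theorem 4 shows that (e) implies (f). Taking $\mathcal F$ to be all measurable functions shows that (f) implies (a). Finally, (a) implies (b) because convex surrogates are unimodal. ∎

## Appendix C. Proofs of the consequences

By (7), the functions in $V$ that vanish on $\{t_i=-s\}$ are the multiples of $a_{i,s}$. Hence a symmetry of the cube that preserves $V$ and this facet multiplies $a_{i,s}$ by a positive number. That number is one, since the symmetry has finite order.

**Proof of Corollary 6.** Sufficiency follows from (3). For necessity, note that $V$ is invariant under permutations of the labels. We may therefore take $a_{i,+}(t)=1_{t_i=+}f(|t|)$ with $f>0$.

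Normalize $a_{1,-}$ to equal one at the empty prediction. By (7) and symmetry,
$$a_{1,-}=1-b_0a_{1,+}-b_1\sum_ja_{j,+}$$
for some $b_0,b_1$. This function vanishes when $t_1=+$, so $f(k)=1/(b_0+b_1k)$ for $1\le k\le l$. When $t_1=-$ and $|t|=k\geq 1$, it equals $b_0f(k)$. Hence $b_0>0$.

With $\theta=b_1/b_0>-1/l$, each $a_{i,s}$ is proportional to $1_{t_i=s}/(1+\theta|t|)$. Now apply (7) to $L(\cdot,y)$ at the vertex $y$. The coefficients are positive by faithfulness. By symmetry, they depend only on $y_i$ and $|y|$. This is the stated form.

The subset 0/1 loss and the losses (1) satisfy $L(t,\emptyset)=1_{t\ne\emptyset}$. The values at $|t|=1$ and $|t|=2$ would require $\alpha_0=1+\theta$ and $2\alpha_0=1+2\theta$, which is impossible. ∎

**Proof of Corollary 7.** Here $V$ is invariant under flips. Thus $a_{i,s}$ is unchanged by flipping any label $j\ne i$, and it is proportional to $1_{t_i=s}$. By (7), the loss is affine in $t$, so it is a weighted Hamming loss plus a constant. The converse is the first example of Section 4. ∎

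The remaining two proofs use one observation. If $O(p)=\{t,t'\}$, the same holds for some distribution of full support. Add a small uniform measure to $p$, and restore the tie with a small mass at $t$ or $t'$.

**Proof of Corollary 8.** For an affine loss, the flow surrogate with $P=0$ is separable.

Conversely, let $\sum_i\phi_i$ be consistent, and choose subgradients $g_i(y)\in\partial\phi_i(0,y)$. If $\langle p,g_i\rangle\ge0$, then $\phi_i(\cdot,p)$ has a minimizing sequence of negative numbers. If $\langle p,g_i\rangle\le0$, it has one of positive numbers. Consistency therefore gives $t_i\langle p,g_i\rangle<0$ whenever $O(p)=\{t\}$.

Take $p$ of full support with $O(p)=\{t,t^i\}$. For measures $q$ near $p$, the linear forms $L(t,q)-L(t^i,q)$ and $t_i\langle q,g_i\rangle$ have the same sign wherever the first is nonzero. They are therefore proportional.

So all edges of $Q$ in direction $i$ are parallel to $g_i$. The edges at a vertex are linearly independent, so every square is a parallelogram. Hence $L$ is affine in $t$. ∎

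**Proof of Proposition 9.** The map $p\mapsto u(p)$ is continuous, by convexity and uniqueness of the minimizer.

It is also open. Let $G(v)$ be the matrix with columns $\nabla\psi(v,y)$. It is continuous and has rank $l$, so its pseudoinverse $G(v)^\dagger$ is continuous. For $v$ near $u(p)$, the vector $p-G(v)^\dagger G(v)p$ is positive, close to $p$, and in the kernel of $G(v)$. After normalization, it is a distribution whose minimizer is $v$.

By Sections B.2–B.4, $L$ has a distant tie $\{t,t'\}$, which we take at a distribution of full support. Let $N$ be a small convex open neighborhood of it on which $O(p)\subseteq\{t,t'\}$. Suppose that $\operatorname{sign}u(p)$ is optimal on a dense subset of $N$.

The set $u(N)$ is open and connected. Each of its sign patterns is attained in an open orthant, and hence on an open subset of $N$. So each pattern is $t$ or $t'$. Both occur, because each is uniquely optimal on a nonempty open subset of $N$. This contradicts (∗). ∎

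## Appendix D. Proofs of the approximation results

In both lower bounds, we apply Lemma 12 to the segment $\lambda\in[1/4,3/4]$.

**Proof of Theorem 10.** Consider the distributions $(1-\lambda)\delta_y+\lambda\delta_{y'}$. For the subset 0/1 loss, take $y'=-y$, $Y_0=\{y\}$ and $Y_1=\{y'\}$. Lemma 12 applies with $\epsilon=1/2$.

For (1), take $y=\{1\}$, $y'=[l]$ and $k=\lceil\sqrt l\rceil$. Let $Y_0$, $B$ and $Y_1$ consist of the predictions of size less than, equal to and greater than $k$. Put
$$\eta=\max\Big\{\frac1{1+\alpha(k-1)},\ \frac k{k+\gamma(l-k)}\Big\}=O_{\alpha,\gamma}(l^{-1/2}).$$
The utility $1-L(t,y)$ is at most $\eta$ when $|t|\ge k$. The utility $1-L(t,y')$ is at most $\eta$ when $|t|\le k$. The optimal expected utility is at least $\max(\lambda,1-\lambda)$.

Thus elements of $B$ always have regret at least $1/2-\eta$. At the relevant endpoint, elements of $Y_0$ and $Y_1$ have regret at least $3/4-(1/4+\eta)$. Lemma 12 gives the lower bound.

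For the upper bound, both losses are nondecreasing submodular functions $f_y$ of the error set, with $f_y(\emptyset)=0$ (see Yu and Blaschko, 2020, for the Jaccard loss). The Lovász extension $\hat f_y$ is then convex, nondecreasing and positively homogeneous. The hinge $\psi(u,y)=\hat f_y\big(((1-y_iu_i)_+)_i\big)$ therefore satisfies
$$\psi(u,y)\ge L(\operatorname{sign}u,y),\qquad\psi(t,y)=2L(t,y)\quad(t\in\mathcal Y).$$
With $\mathcal R_L^*$ the Bayes error, it follows that
$$\mathcal R_L(h)\le\min\{1,\,2\mathcal R_L^*+\mathcal E_\psi(h)\}\le\mathcal R_L^*+\tfrac12+\tfrac12\mathcal E_\psi(h).\qquad∎$$

**Proof of Theorem 11.** (i) Put $r=\sqrt{ab}$. For $y\ne\emptyset$, define
$$F'(t,y)=\sqrt{\frac r{|y|}}\;\frac{(1+\beta^2)\,\mathrm{TP}}{\beta^2r+|t|},$$
and set $F'(t,\emptyset)=0$. The loss $-F'$ has the form (3) with $\theta=1/(\beta^2r)$. Let $\psi$ be its flow surrogate.

When $\mathrm{TP}>0$, the ratio $F'/F_\beta$ lies between $\sqrt{r/|y|}$ and $\sqrt{|y|/r}$. It therefore lies in $[(a/b)^{1/4},(b/a)^{1/4}]$. Theorem 4 gives
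$$F_\beta(h)\ge(a/b)^{1/4}F'(h)\ge(a/b)^{1/4}\big((a/b)^{1/4}F_\beta^*-4\kappa\,\mathcal E_\psi(h)\big),$$
which implies the claim.

(ii) Choose disjoint label sets $C$ and $G$ of size $b/2$. With probability $\lambda$, let $y=C\cup G$. Otherwise, let $y=C\cup N$, where $N$ is a uniformly random set of $a-b/2$ of the other $l-b$ labels.

True positives in $N$ contribute at most $b/(l-b)$ to the expected $F_1$-measure of any prediction. Without this contribution, the best prediction with $|t\cap G|=n$ consists of $C$ and $n$ labels of $G$. With $k=b/2+n$, its value is
$$\varphi_\lambda(k)=(1-\lambda)\frac b{a+k}+\lambda\frac{2k}{b+k}.$$

Put $\delta=b-a$ and $w=1/(b+k)\in[\frac1{2b},\frac2{3b}]$, so that $\delta w\le1/3$. Then
$$\varphi_\lambda=(1-\lambda)\frac{bw}{1-\delta w}+2\lambda(1-bw).$$
Its second derivative in $w$ is at least $b\delta/2$. The point $k=3b/4$ corresponds to $w=\frac4{7b}$. The value there lies below the larger endpoint value by at least
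$$\frac{b\delta}4\cdot\frac1{14b}\cdot\frac2{21b}=\frac\delta{588b}.$$

The first derivative in $w$ is $(1-\lambda)b(1-\delta w)^{-2}-2\lambda b$. It is positive at $\lambda=1/4$ and negative at $\lambda=3/4$. Thus $\varphi_{1/4}$ decreases in $k$, and $\varphi_{3/4}$ increases in $k$.

Let $Y_0$, $B$ and $Y_1$ consist of the predictions with $|t\cap G|$ less than, equal to and greater than $b/4$. Lemma 12 applies with $\epsilon=\delta/(588b)-b/(l-b)$ whenever this number is positive. Otherwise the claim is trivial. ∎

## Appendix E. Future work

The characterization concerns faithful losses and deterministic sign decoding. For other losses, Theorem 4 and Lemma 13 give sufficient and necessary conditions that we have not shown to coincide, and randomized thresholds are not covered. We also do not determine the best constant in Theorem 4 under a fixed normalization of the surrogate, or whether a floor of $1/2$ is attainable for $F_\beta$.
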